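# A Characterization of the Linearly Relaxable $K_i$-Cover Systems

Claude

*Autonomous unpublished manuscript*

We determine the graphs whose triangle-free subgraph polytope is described by the trivial and the triangle inequalities. They are the graphs containing neither $K_5$ nor an *odd ring*, a closed strip of an odd number of triangles with a restriction on the other triangles it spans. Exactly in these graphs, for all nonnegative integral weights, the minimum weight of a $K_3$-cover equals the maximum profit of a packing of copies of $K_3$, $K_4$ and $K_5-e$, with profits 1, 2 and 3. The trivial and triangle inequalities are totally dual integral if and only if the graph contains neither $K_4$ nor an odd ring. For $K_i$-covers with $i\ge4$, and more generally for covers of the simplices of a $k$-uniform hypergraph with $k\ge 3$, we prove that integrality, total dual integrality and the absence of odd rings are equivalent.

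## 1. INTRODUCTION

An independence system on a finite set $E$ is determined by its *circuits*, the minimal dependent sets. Euler and Mahjoub [9] call it *linearly relaxable* if the inequalities $0\le x_e\le1$ and $x(C)\le|C|-1$, for the circuits $C$, describe the convex hull of the independent sets. The complements of the independent sets are the *covers*, the sets meeting every circuit. Complementing the variables gives the system

$$x(C)\ge 1\ \text{ for all circuits } C,\qquad 0\le x_e\le 1\ \text{ for all } e\in E. \tag{1.1}$$

Linear relaxability means that the polytope $Q(E)$ defined by (1.1) is integral or, in other terminology, that the clutter of circuits is *ideal*. The system is *totally dual integral* (TDI) if the dual linear program has an integral optimum for every integral objective. This implies that $Q(E)$ is integral [8]. For general independence systems both properties are co-NP-hard to recognize [6].

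Three families of examples are considered in [9], whose circuits are the odd cycles of a graph, the directed cycles of a digraph, and the triangles of a graph. The linearly relaxable members of the first family were characterized by Guenin [11], and the second family was treated by Guenin and Thomas [12]. This paper settles the third family and its extension to the $K_i$-covers of Conforti, Corneil and Mahjoub [3].

Earlier polyhedral descriptions for triangles concern restricted classes of graphs. Euler and Mahjoub [9] showed that the trivial, triangle and odd wheel inequalities suffice for graphs not contractible to $K_5-e$, and Mahjoub [15] obtained a min–max relation for these graphs. The work closest to ours is that of Chen, Diao, Hu and Tang [2]. They gave necessary conditions and sufficient conditions for general graphs, and a characterization for planar graphs by excluded "odd pseudo-wheels". In the planar case total dual integrality coincides with total unimodularity. Lakshmanan, Bujtás and Tuza [13] studied closed strips of triangles in connection with the perfection of triangle graphs.

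We use the following setting. For $k\ge2$, a *$k$-graph* is a finite set $E$ of $k$-element sets of vertices, called *edges*. A *simplex* is a set of $k+1$ vertices all of whose $k$-subsets are edges. These $k+1$ edges form a circuit, which we identify with the simplex. Two circuits share at most one edge. For $k=2$ the circuits are the triangles of a graph. If $E$ consists of the $(i-1)$-cliques of a graph, the circuits are its $i$-cliques and the covers are its *$K_i$-covers*.

**DEFINITION (1.2).** A *band* of length $\ell\ge3$ consists of distinct edges $e_1,\dots,e_\ell$, its *rungs*, and circuits $C_1,\dots,C_\ell$ such that the rungs in $C_j$ are exactly $e_j$ and $e_{j+1}$ (indices modulo $\ell$). Its *union* is the edge set $C_1\cup\dots\cup C_\ell$. A band is a *ring* if every other circuit contained in its union has at least three rungs. It is *odd* if $\ell$ is odd.

For instance, a wheel with an odd rim of length at least 5 is an odd ring, with the spokes as rungs. So is the square of an odd cycle of length at least 7. Subgraphs are not required to be induced.

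**THEOREM (1.3).** *For a graph $G$ the following are equivalent.*

(a) *The system of triangle-free edge sets of $G$ is linearly relaxable.*

(b) *$G$ contains neither $K_5$ nor an odd ring.*

(c) *For all nonnegative integral edge weights $w$, the minimum weight of a cover equals the maximum profit of a list of subgraphs $K_3$, $K_4$ and $K_5-e$, with profits $1$, $2$ and $3$, in which each edge $f$ is used at most $w_f$ times.*

*Moreover,* (1.1) *is TDI if and only if $G$ contains neither $K_4$ nor an odd ring.*

**THEOREM (1.4).** *For a $k$-graph $E$ with $k\ge3$, and in particular for $K_i$-covers with $i\ge4$, the following are equivalent.*

(a) *$E$ is linearly relaxable.*

(b) *$E$ contains no odd ring.*

(c) *The system* (1.1) *is TDI.*

Section 2 collects the elementary properties of rings. In Section 3 we characterize linear relaxability, using Lehman's theorem and a lemma on bipartite graphs. The min–max relations are proved in Section 4 by a parity argument, except for graphs containing $K_4$, which are decomposed in Section 5. The final section contains consequences and open questions.

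## 2. ODD RINGS

The incidence vector of a set $F$ is denoted by $\chi^F$. Since $Q(E\setminus\{f\})$ is a copy of the face $x_f=1$ of $Q(E)$, linear relaxability passes to subsets of $E$. So does the absence of odd rings.

**LEMMA (2.1).** *A linearly relaxable $k$-graph contains no odd ring and, if $k=2$, no $K_5$.*

*Proof.* Let $U$ be the union of a ring of odd length $\ell$. The vector equal to $\frac12$ on the rungs and to $0$ elsewhere lies in $Q(U)$. It is not a convex combination of covers, because a cover consisting of rungs has at least $(\ell+1)/2$ elements.

For $K_5$, the constant vector $\frac13$ is feasible and has sum $10/3$, whereas every cover has at least four edges. ∎

**LEMMA (2.2).** *If every circuit in the union of some odd band has at least two rungs, then $E$ contains an odd ring.*

*Proof.* Take a shortest such band. Suppose that another circuit $D$ in its union has exactly two rungs. They are not consecutive, as two circuits share at most one edge. Thus $D$ forms a shorter band with each of the two arcs between these rungs, and one of the two bands is odd. Its union contains none of the old rungs except its own, so it again satisfies the hypothesis, a contradiction. ∎

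For a set $\sigma$ of $k-1$ vertices, the *link* of $\sigma$ is the graph whose nodes are the edges containing $\sigma$, two of them being adjacent if they lie in a common circuit. Every circuit contains either no node of the link or exactly two. A cycle of the link gives a band of the same length whose simplices all contain $\sigma$.

**LEMMA (2.3).** *Suppose that $E$ contains no odd ring.*

(i) *If $k\ge3$, there is no band of length $3$, and no odd band whose simplices have a common vertex. In particular, all links are bipartite.*

(ii) *If $k=2$, the union of a band of length $3$ is a $K_4$, and no link has an odd cycle of length at least $5$. In particular, all links are bipartite if there is no $K_4$.*

*Proof.* Two simplices of a band of length 3 span a set $V$ of $k+2$ vertices. The third is the union of its two rungs, so it lies in $V$ too. Conversely, any three simplices $V-v_1$, $V-v_2$, $V-v_3$ in such a set form a band. Its union consists of the edges $V-u-u'$ with $\{u,u'\}\cap\{v_1,v_2,v_3\}\ne\emptyset$. For $k=2$ this is a $K_4$. For $k\ge3$ it contains no fourth simplex, since $V$ has at least two further vertices, and so the band is an odd ring.

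Let $k\ge3$ and suppose that all simplices of an odd band contain $v$. The band is not a ring, so its union contains another simplex $S$. If $v\in S$, the simplex of the band containing the edge $S-v$ would be $S$ itself. Hence $v\notin S$, and each edge $S-u$ lies in the simplex $S-u+v$. Three of these simplices form a band of length 3, which we have excluded.

For $k=2$, an odd cycle of length at least 5 in a link gives a wheel that is an odd ring. ∎

The absence of all odd bands means that the circuit–edge incidence matrix is balanced, and then (1.1) is known to be TDI [10]. Excluding odd rings is a weaker condition, even without $K_4$.

**EXAMPLE (2.4).** Consider the graph formed by the band
$$abx,\quad bxy,\quad bcy,\quad cyz,\quad acz,\quad atz,\quad abt$$
of length 7. It has no $K_4$, and its only further triangle is $abc$. Colour the listed triangles alternately, and give $abc$ the colour of $bxy$. The only triangles of equal colour sharing an edge are $abx$ and $abt$. An odd band therefore has $ab$ as a rung between these two, avoids $abc$, and is the listed band. It is not a ring, since $abc$ has only one rung.

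## 3. LINEAR RELAXABILITY

A *hole* is a chordless cycle. Aboulker, Radovanović, Trotignon, Trunck and Vušković [1, Theorem 4.2] proved a theorem implying that a bipartite graph with no 4-cycle and no hole of length $2\pmod 4$ has a node of degree at most two. Tucker [18] has a related result on diamond-free perfect graphs. We need a version that tolerates some nodes of degree two, and we prove it directly.

**LEMMA (3.1).** *Let $\Gamma$ be a bipartite graph without $4$-cycles, with classes $X$ and $Y\neq\emptyset$. Suppose that every node of $X$ has degree at least two, and that every node of $Y$ has degree at least three and has two neighbours of degree at least three. Then $\Gamma$ has a hole of length $2\pmod4$.*

*Proof.* Suppose not. Then $\Gamma$ has no 6-cycle either, since such a cycle would be chordless.

A *theta* will be an induced subgraph formed by three internally disjoint paths between two nonadjacent nodes in different classes; this is the odd 3-path configuration of the theory of balanced matrices. The three paths have odd length, so the lengths of its three holes add up to $2\pmod4$. Hence $\Gamma$ has no theta. In particular, the following cannot occur:

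(∗) an induced subgraph formed by a path $P$ with last node $u$ and two paths of odd length from $u$ to nodes of $P$ not adjacent to $u$, whose interiors are disjoint from each other and from $P$.

Indeed, (∗) contains a theta between $u$ and the nearer of the two endpoints on $P$.

Call an induced path $P$ *clean* if every node outside $P$ has at most one neighbour on $P$. Let $P$ be clean with last node $u$, and let $v\notin P$ be adjacent to $u$. The extended path $Pv$ is induced. If it is not clean, we say that $v$ is *stopped*. In that case there is a path $uvsp$ with $s\notin P$ and $p\in P$, which we call a *return* of $v$. Here $p$ is not adjacent to $u$, as there is no 4-cycle.

CLAIM 1. *The last node of a clean path has at most one stopped neighbour.*

Let $uvsp$ and $uv's'p'$ be returns with $v\neq v'$. As there is no 4-cycle, $s\ne s'$ and neither $vs'$ nor $v's$ is an edge. Since $P$ is clean, we obtain (∗). This proves Claim 1.

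Call a node of $X$ *heavy* if its degree is at least three. A single node is a clean path, so we may choose a longest clean path $P$ whose last node $e$ is heavy.

CLAIM 2. *Let $T\notin P$ be a neighbour of $e$ that is not stopped. Then*

(i) *with respect to $PT$, the node $T$ has a stopped neighbour $h$, with a return $ThLq$ such that $q\in P-e$;*

(ii) *$T$ has a neighbour $z\neq h$ of degree two such that $PTz$ is clean and the other neighbour $A$ of $z$ is stopped. Every return $zAbM$ ends in a node $M\in P$ not adjacent to $e$.*

The node $T$ has a heavy neighbour $h\neq e$, which is stopped by the choice of $P$. This gives (i). Let $z$ be a third neighbour of $T$. By Claim 1, $PTz$ is clean, so $z$ is not heavy and has just one other neighbour $A$. The node $A$ has two heavy neighbours. If $PTzA$ were clean, Claim 1 would allow us to append one of them, contrary to the choice of $P$. So $A$ is stopped. The end $M$ of a return differs from $T$, and it is not adjacent to $e$ because there is no 6-cycle. This proves Claim 2.

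The node $e$ has two neighbours $T,T'$ outside $P$. By Claim 1 we may assume that $T$ is not stopped. With the notation of Claim 2, put $W=eTzAbM$. If $T'$ is stopped, let $W'=eT'b'M'$ be a return. Otherwise let $W'=eT'z'A'b'M'$ be given by Claim 2. By cleanness, both $P\cup W$ and $P\cup W'$ are induced subgraphs. Also, no neighbour of $T$ other than $e$ has a neighbour on $P$, so $T$ is not adjacent to $b'$.

CLAIM 3. *If $T'$ is not stopped, then $T$ and $A'$ have no common neighbour.*

A common neighbour $g$ lies outside $P$, has no neighbour on $P$, and is not adjacent to $T'$. Moreover, $T$ is adjacent to neither $z'$ nor $b'$. So the paths $eTgA'$ and $eT'z'A'$, together with the path from $e$ along $P$ to $M'$ and then through $b'$ to $A'$, form a theta. This proves Claim 3.

In particular $A\neq A'$ when $A'$ is defined. Recall that $z$ and $z'$ have degree two. The interiors of $W$ and $W'$ can therefore meet, or be joined by an edge, only in the following ways: $b=b'$, or $A$ is adjacent to $b'$, or $b$ is adjacent to the predecessor of $b'$ on $W'$. One of these occurs, since (∗) is excluded. By changing the choice of one return, we may assume that $b=b'$.

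If $T'$ is stopped, then $eTzAbT'$ is a 6-cycle. So $T'$ is not stopped, and
$$H=e\,T\,z\,A\,b\,A'\,z'\,T'$$
is an 8-cycle, necessarily a hole. Let $P_0$ be the part of $P$ between $q$ and $M$. We check that the nodes of $P_0\cup\{h,L\}$ lie outside $H$ and have no neighbour in $H-\{T,b\}$.

- The path $P_0$ contains neither $e$ nor its predecessor on $P$. The node $T'$ has only the neighbour $e$ on $P$, and $z,A,z',A'$ have none.
- The node $h$ is a neighbour of $T$ other than $e$ and $z$. It is not adjacent to $T'$ or $A$, since there is no 4-cycle, and not to $A'$, by Claim 3.
- The only neighbour of $L$ on $P$ is $q\neq e$. Hence $L\notin\{T,T',A,A'\}$, and $L$ is adjacent to none of $e,z,z'$.

Consequently $H$ and a shortest path from $T$ to $b$ with interior in $P_0\cup\{h,L\}$ form a theta, a contradiction. ∎

We shall use two published results. A *minor* of a clutter is obtained by deleting some elements, along with the members containing them, and then taking the minimal traces of the remaining members on a subset of the remaining elements. Minors of ideal clutters are ideal. A nonideal clutter is *minimally nonideal* if all its proper minors are ideal.

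**THEOREM (3.2)** (Lehman [14]; see also [4, 17]). *A minimally nonideal clutter on $n$ elements satisfies one of the following.*

(i) *$n\ge4$ and, up to relabelling, its members are $\{0,1\},\dots,\{0,n-1\}$ and $\{1,\dots,n-1\}$.*

(ii) *The minimum size $r$ of a member is at least $2$. There are exactly $n$ members of size $r$, their incidence vectors are linearly independent, and every element lies in exactly $r$ of them.*

**THEOREM (3.3)** (Maffray [16]). *In a simple graph with no odd cycle of length at least $5$, every block is bipartite, or $K_4$, or a complete tripartite graph $K_{1,1,t}$.*

We can now prove the converse of Lemma (2.1).

**THEOREM (3.4).** *A $k$-graph that contains no odd ring, and no $K_5$ if $k=2$, is linearly relaxable.*

*Proof.* Let $E$ be a counterexample that is minimal under inclusion. Its clutter of circuits has a minimally nonideal minor $\mathcal M$, on a set $R\subseteq E$ of $n$ elements. By the minimality of $E$, no element is deleted in forming $\mathcal M$. So the members of $\mathcal M$ are the minimal sets among the traces $C\cap R$ of all circuits.

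*Case 1. $\mathcal M$ is as in* (3.2)(i). Let $C_j$ have trace $\{0,j\}$, and let $D$ have trace $\{1,\dots,n-1\}$. Both $C_1,C_2,D$ and $C_1,C_3,D$ are bands. By Lemma (2.3), $k=2$ and both lie in the $K_4$ spanned by $C_1$ and $D$. Then the edge $0$ lies in three triangles of a $K_4$, which is impossible.

In the remaining cases (3.2)(ii) holds, and every circuit has at least $r$ edges in $R$.

*Case 2. $r=2$.* The members of size two form a 2-regular graph on $R$, which contains an odd cycle by linear independence. The corresponding circuits form an odd band whose union meets $R$ only in its rungs. Lemma (2.2) yields an odd ring.

*Case 3. $r\ge3$ and $k=2$.* Every triangle is contained in $R$, every edge of $R$ lies in exactly three triangles, and the incidence matrix of the triangles on $R$ is nonsingular. Let $L$ be a component of a link that contains an edge of $R$ as a node. Then $L$ is cubic. It is not bipartite, since otherwise the vector with values $+1$ and $-1$ on its two classes, and $0$ elsewhere, would be orthogonal to every triangle.

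By Lemma (2.3), Theorem (3.3) applies to $L$. If $L$ had a cut node, an end block would have one node of degree two and all other nodes of degree three. Such a block is not $K_4$ or $K_{1,1,t}$, and counting its edges modulo 3 shows that it is not bipartite. So $L$ is a single block, and $L=K_4$. This gives a $K_5$ in $E$.

*Case 4. $r\ge3$ and $k\ge3$.* We first show that every edge lies in at least two circuits.

Suppose that $f$ lies in at most one. Then $f\notin R$. The vector $\bar x$ equal to $1/r$ on $R$ and to $0$ elsewhere belongs to the integral polytope $Q(E\setminus\{f\})$. It is therefore a convex combination of covers of $E\setminus\{f\}$ contained in $R$. At least $n-1$ of the members of size $r$ are traces of circuits avoiding $f$, and each of these covers meets each of those members exactly once.

By linear independence, the incidence vectors of these covers lie on a line. A line contains at most two 0–1 points, so
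$$\bar x=\lambda\chi^B+(1-\lambda)\chi^{B'}$$
with $B,B'$ nonempty. Since $0<1/r<1$, the sets $B$ and $B'$ partition $R$, and $\lambda=1/r=1-\lambda$. This contradicts $r\ge3$.

Now let $v$ be a vertex of some simplex. Let $\Gamma$ be the incidence graph between the set $X$ of edges containing $v$ and the set $Y$ of simplices containing $v$. It has no 4-cycle. Every simplex containing an edge of $X$ belongs to $Y$. Hence the nodes of $X$ have degree at least two, and those in $R$ have degree at least three.

All edges but one of a simplex in $Y$ belong to $X$. So every node of $Y$ has degree $k\ge3$ and has at least $r-1\ge2$ neighbours in $R$. By Lemma (3.1), $\Gamma$ has a hole of length $2\pmod4$. This is an odd band whose simplices all contain $v$, contrary to Lemma (2.3). ∎

## 4. THE MIN–MAX RELATION

A *brick* is a circuit, with profit 1, or, when $k=2$, the edge set of a $K_4$ or a $K_5-e$, with profit 2 or 3 respectively. The incidence vector of $K_4$ is half the sum of its four triangles. That of $K_5-e$ is half the sum of the six triangles containing a vertex of degree three. Hence, for every brick $D$ of profit $p$, the inequality $x(D)\ge p$ follows from (1.1).

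For $w\in\mathbb Z_+^E$, let $\tau(w)$ be the minimum weight of a cover. Let $\nu(w)$ be the maximum profit of a list of bricks using each edge $e$ at most $w_e$ times. Then $\nu(w)\le\tau(w)$.

**THEOREM (4.1).** *If a $k$-graph $E$ is linearly relaxable, then $\nu(w)=\tau(w)$ for all $w\in\mathbb Z_+^E$.*

The proof occupies this section and the next. Let $(E,w)$ be a counterexample with $w(E)$ minimum, and put $\tau=\tau(w)\geq 1$. Deleting edges of weight zero changes neither $\tau$ nor $\nu$, so we assume that $w>0$. By Lemma (2.1) there is no odd ring, and no $K_5$ if $k=2$.

Call a cover *exact* if it meets every circuit exactly once. The arguments in the next lemma are standard for ideal clutters; compare [5, 7].

**LEMMA (4.2).**

(i) *$\nu(w)=\tau-1$.*

(ii) *There are reals $y_C\ge0$ with $\sum_C y_C\chi^C=w$ and $\sum_Cy_C=\tau$. In particular, $w(E)=(k+1)\tau$.*

(iii) *Every edge lies in an exact cover, and every exact cover has weight $\tau$.*

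*Proof.* For each edge $e$, minimality gives
$$\tau-1\le\tau(w-\chi^{\{e\}})=\nu(w-\chi^{\{e\}})\le\nu(w)<\tau .$$
This proves (i), and shows that every edge lies in a cover of minimum weight.

By linear relaxability, these covers are optimal for $\min\{w^Tx: x\ge0,\ x(C)\ge1 \text{ for all } C\}$. By complementary slackness, any optimal dual solution $y$ satisfies (ii).

The constant vector $1/(k+1)$ is a convex combination of covers. It satisfies all circuit inequalities with equality, so these covers are exact, and every edge lies in one of them. The weight of an exact cover is given by (ii). ∎

**LEMMA (4.3).** *$k=2$, and $E$ contains a $K_4$.*

*Proof.* Suppose not. Then all bricks are circuits, and all links are bipartite by Lemma (2.3). Let $\sigma$ be a set of $k-1$ vertices. A circuit contains either no node of the link of $\sigma$ or one node from each class. By (4.2)(ii) the two classes have the same weight. So the total weight of the edges containing $\sigma$ is even.

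By (4.2)(i) there are circuits $C_1,\dots,C_{\tau-1}$ with
$$u:=w-\sum_j\chi^{C_j}\ge0 .$$
We have $u(E)=k+1$, and $u(B)=1$ for every exact cover $B$. By (4.2)(iii), $u=\chi^F$ for a set $F$ of $k+1$ edges. By the preceding paragraph, every set of $k-1$ vertices lies in an even number of edges of $F$.

Let $f\in F$. Each of its $k$ subsets of size $k-1$ lies in another edge of $F$, and different subsets require different edges. There are only $k$ other edges. Hence any two edges of $F$ share $k-1$ vertices, and no three do.

Fix distinct $f,f'\in F$. Any other $g\in F$ meets each of them in $k-1$ vertices and does not contain $f\cap f'$. It therefore contains the vertex of $f'\setminus f$, and so $g\subseteq f\cup f'$. Thus $F$ is the circuit on $f\cup f'$. Adding it to $C_1,\dots,C_{\tau-1}$ gives $\nu(w)\ge\tau$, a contradiction. ∎

This proves Theorem (4.1) for $k\ge3$.

## 5. GRAPHS CONTAINING $K_4$

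Let $K$ be an induced subgraph of a graph. A triangle not contained in $K$ has at most one edge in $K$. A *$K$-chain* is a sequence $T_1,\dots,T_m$ of triangles not contained in $K$, in which consecutive triangles are distinct and share an edge outside $K$. It *joins* two edges of $K$ if one lies in $T_1$ and the other in $T_m$. Two edges are *adjacent* if they have exactly one common vertex.

**LEMMA (5.1).** *Let $J$ be a $K_4$ in a graph without odd rings, and suppose that no vertex outside $J$ has three neighbours in $J$. Then no $J$-chain joins two adjacent edges of $J$.*

*Proof.* If both triangles of a $J$-chain of length two had an edge in $J$, their common vertex outside $J$ would have three neighbours in $J$. So there is no such chain.

Let $J$ have vertices $1,2,3,4$. Suppose that $T_1,\dots,T_m$ is shortest among the $J$-chains joining adjacent edges, and that it joins $12$ to $13$. Then $m\ge3$. Every edge of $J$ is adjacent to $12$ or to $13$. By minimality, no inner triangle of the chain has an edge in $J$, and nonconsecutive triangles share no edge.

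Close the chain with the triangle $123$ if $m$ is even, and with $134$ and $124$ if $m$ is odd. The result is an odd band. It is not a ring, so its union contains a further triangle $D$, and $D$ is not contained in $J$.

Each edge of $D$ outside $J$ lies in a triangle of the chain, and none of these triangles contains two edges of $D$. Let $i<j$ be the least and the greatest index of a triangle sharing with $D$ an edge outside $J$. Since $T_1,\dots,T_i,D,T_j,\dots,T_m$ is a $J$-chain, $j\le i+2$.

*Case 1. $D$ has no edge in $J$.* Then $j=i+2$, and $T_i,T_{i+1},T_{i+2}$ contain three different edges of $D$. Both $D,T_i,T_{i+1}$ and $D,T_{i+1},T_{i+2}$ are bands. By Lemma (2.3), they lie in the $K_4$ spanned by $D$ and $T_{i+1}$. Hence $T_i$ and $T_{i+2}$ share an edge, a contradiction.

*Case 2. $D$ has an edge $g$ in $J$.* By symmetry assume that $g$ is adjacent to $12$. The chain $T_1,\dots,T_i,D$ joins $12$ to $g$, so $i\ge m-1$ and $j=m$. Then $T_m,D$ is a chain of the kind excluded at the outset. ∎

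We return to the counterexample $(E,w)$. Choose a triangle $abc$ with the largest number of common neighbours, and call these $v_1,\dots,v_s$. By Lemma (4.3), $s\ge1$. Let $K$ be the subgraph induced by $a,b,c,v_1,\dots,v_s$. The $v_j$ are pairwise nonadjacent, as there is no $K_5$.

Call two edges of $K$ *opposite* if they are disjoint edges of one of the cliques $abcv_j$. Every opposite pair consists of an edge of $abc$ and an edge at some $v_j$. An edge at $v_j$ has exactly one opposite edge.

**LEMMA (5.2).** *Distinct edges of $K$ that are joined by a $K$-chain are opposite.*

*Proof.* First, no vertex $u$ outside $K$ has three neighbours in a clique $abcv_j$. For $s=1$ this follows from the choice of $abc$. For $s\ge2$ we may assume that $u$ is adjacent to $a,b,v_1$. Then $u\,b\,v_2\,c\,v_1$ is the rim of a wheel with centre $a$, which is an odd ring.

Take a shortest $K$-chain joining two distinct edges $e,f$ that are not opposite. An edge of $K$ in an inner triangle is opposite to both $e$ and $f$, so it belongs to $abc$.

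Suppose that $e$ and $f$ lie in one clique $J=abcv_j$. They are then adjacent. Delete the edges of $K$ outside $J$. The chain survives and contradicts Lemma (5.1).

Otherwise we may assume that $e=av_1$ and $f=xv_2$ with $x\in\{a,b,c\}$. Choose an edge $xx'$ of $abc$ containing $a$, and put $J=abcv_1$. Delete the edges of $K$ outside $J$, except $xv_2$ and $x'v_2$. Appending the triangle $xx'v_2$ gives a $J$-chain that joins the adjacent edges $av_1$ and $xx'$. This again contradicts Lemma (5.1). ∎

The rest of the graph is thus attached to $K$ in pieces, each along at most two edges. We next divide the weights between one piece and the remainder.

**LEMMA (5.3).** *Every edge of $E$ belongs to $K$.*

*Proof.* Suppose that $g$ does not. By (4.2)(ii) it lies in a triangle. Let $\mathcal A$ be the set of triangles reachable from this one by $K$-chains. If an edge outside $K$ lies in a triangle of $\mathcal A$, then all its triangles belong to $\mathcal A$. By Lemma (5.2), the edges of $K$ occurring in $\mathcal A$ are contained in a pair $\{e,f\}$ of opposite edges of some clique $J=abcv_j$. Put
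$$w'=\sum_{C\in\mathcal A}y_C\chi^C,\qquad w''=\sum_{C\notin\mathcal A}y_C\chi^C,\qquad N=\sum_{C\in\mathcal A}y_C .$$
Then $w'+w''=w$, and both vectors are integral outside $\{e,f\}$. Every cover $B$ satisfies $w'(B)\ge N$ and $w''(B)\ge\tau-N$.

Choose an exact cover $B_0$ containing an edge of $J$ other than $e$ and $f$. That edge shares a triangle with each of $e$ and $f$, so $B_0$ avoids both. Hence $N=w'(B_0)$ is an integer. Since $w'(E)=3N$, the sum $w'_e+w'_f$ is an integer too.

Let $t=\lceil w'_e\rceil-w'_e\in[0,1)$ and $d=t(\chi^{\{e\}}-\chi^{\{f\}})$. The vectors $u'=w'+d$ and $u''=w''-d$ are integral and have sum $w$. In passing to them, the weight of any edge set changes by less than 1 and becomes an integer. Therefore
$$u',u''\ge0,\qquad \tau(u')\ge N,\qquad \tau(u'')\ge\tau-N .$$
Neither vector is zero, since $u'_g=w_g$ and $u''$ agrees with $w$ on the edges of $K$ other than $e,f$. By minimality, $\nu(w)\ge\nu(u')+\nu(u'')\ge\tau$, a contradiction. ∎

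*Completion of the proof of Theorem* (4.1). It suffices to find a brick $D$, of profit $p$, such that $w-\chi^D$ is a nonnegative combination of triangles with coefficient sum $\tau-p$. For then minimality gives
$$\nu(w)\ge p+\nu(w-\chi^D)=p+\tau(w-\chi^D)\ge\tau.$$

If some $y_C\ge1$, take $D=C$. Assume now that all $y_C<1$. By Lemma (5.3), each edge at $v_j$ lies in exactly two triangles. Its weight is a positive integer less than 2, and so equals 1. It follows that $y_C=\frac12$ for all three triangles at $v_j$.

If $s\ge2$, take for $D$ the $K_5-e$ on $a,b,c,v_1,v_2$. If $s=1$, the integrality of $w_{ab}$ gives $y_{abc}=\frac12$, and we take $D=K$. ∎

*Proof of Theorems* (1.3) *and* (1.4). In both theorems, (a) and (b) are equivalent by Lemma (2.1) and Theorem (3.4). By Theorem (4.1), (a) implies that $\nu(w)=\tau(w)$ for all $w\in\mathbb Z_+^E$.

This min–max relation implies that (1.1), together with the inequalities $x(D)\ge p$ for all bricks, is TDI. Indeed, a negative weight $w_e$ is handled by replacing it with 0 and giving the constraint $x_e\le1$ the multiplier $-w_e$. The added inequalities are redundant, so the min–max relation in turn implies (a) by [8]. This proves the equivalences in Theorem (1.3).

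If $k\ge3$, or if $k=2$ and there is no $K_4$, no inequality is added. This proves Theorem (1.4) and the sufficiency in the last statement of Theorem (1.3).

Finally, suppose that (1.1) is TDI for a graph $G$. Then $G$ has no odd ring, by [8] and Lemma (2.1). Suppose that it contains a $K_4$, and let $w$ be its incidence vector. The optimum value is 2. An integral dual solution is a list of triangles, with a penalty of 1 for each use of an edge $e$ in excess of $w_e$. Discarding a triangle through an overused edge does not decrease its value. So the $K_4$ would contain two edge-disjoint triangles, which is impossible. ∎

## 6. FINAL REMARKS

Every brick is a half-integral combination of circuits whose coefficients add up to its profit. Theorem (4.1) therefore shows that, for every linearly relaxable $K_i$-cover system and all nonnegative integral weights, the fractional packing problem for circuits has a half-integral optimum.

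Conforti and Cornuéjols conjectured that (1.1) is TDI whenever, in every minor of the clutter, the minimum size of a cover equals the maximum number of disjoint members; see [4, 5]. This hypothesis implies idealness [5], and it excludes $K_4$ when $k=2$. Theorems (1.3) and (1.4) thus confirm the conjecture for the simplices of $k$-graphs, for every $k\ge2$.

Euler and Mahjoub [9] raised the question of total dual integrality for the trivial, triangle and odd wheel inequalities in graphs not contractible to $K_5-e$. In a linearly relaxable graph the only odd wheels are copies of $K_4$, and we obtain that their system is TDI for such a graph if and only if there is no subgraph $K_5-e$. Sufficiency follows from Theorem (4.1). For necessity, take the incidence vector of a $K_5-e$ as $w$, so that the optimum is 3. Penalties can be removed as above, replacing a $K_4$ through an overused edge by one of its triangles avoiding that edge. An integral dual optimum would then partition $K_5-e$ into three triangles, or into a triangle and a $K_4$, and neither partition exists.

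Two questions are not answered here. The first is whether odd rings can be detected in polynomial time; our theorems provide a short certificate for the failure of linear relaxability, but no recognition algorithm. The second is to characterize all graphs for which the trivial, triangle and odd wheel inequalities suffice when larger odd wheels are present.
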